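# THE CRITICAL TEMPERATURE AND EXACT GAP EXPONENT OF ANNEALING UNDER WEAK LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum annealing under weak localization runs lattice MALA chains for an $L$-smooth objective on a ball of radius $R$ in $\mathbb R^d$. We ask how far these chains can be cooled before smoothness stops guaranteeing efficiency. We prove that the critical inverse temperature is exactly $d/(2LR^2)$. Up to this value, suitably tuned chains have inverse-polynomial spectral gaps for every objective. At any fixed factor beyond it, every classical or quantum sampler needs exponentially many queries. At every inverse temperature $\theta$, we determine the worst-case gap up to polynomial factors: it is $\exp(-d\,\Phi(\theta LR^2/d))$ for an explicit function $\Phi$. The promise that the ball contains an approximate global minimizer does not move the critical point, but it improves the gap at low temperature. We compute the sharp barrier height as a function of the localization error. Under exact localization it falls from $LR^2/2$ to $2LR^2/7$.

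## 1 Introduction

Annealing approaches a nonconvex objective $f$ through its Gibbs laws, and its cost depends on the spectral gaps of the chains that sample them. Anonymous (2027) develop a quantum annealer for the localized laws

$$\pi_{\theta,R}(dx)\propto e^{-\theta f(x)}\mathbf 1\{|x|\le R\}\,dx .$$

They assume only that $f$ is $L$-smooth and that the ball contains an $\varepsilon_{\rm loc}$-optimal point. Their algorithm takes a lower bound on the gap as input. The bound they supply is smaller than $10^{-3d}e^{-4\theta LR^2}$, so the certified cost is exponential at every temperature. They also give a double well that mixes slowly when sufficiently cold.

**A critical temperature.** These results leave room for an entire phase in which the annealer is efficient. We ask where that phase ends, whether another algorithm can go further, and whether the localization promise helps the chain mix. The answers involve

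$$\kappa:=\frac{\theta LR^2}{d},\qquad 
\Phi(\kappa):=\begin{cases}0,&\kappa\le \frac12,\\[2pt] \kappa-\frac12-\frac12\log(2\kappa),&\frac12\le\kappa\le1,\\[2pt] \frac12(\kappa-\log2),&\kappa\ge1.\end{cases}\tag{1}$$

**Why the ball helps.** Two distant wells can be separated by a high barrier, but the segment joining them passes deep inside the ball. There is then room to spread sideways, which gains entropy. The lower curvature bound on $f$ limits the barrier, and the upper curvature bound limits the cost of spreading. The function $\Phi$ is the exact balance of these effects.

**Contributions.**

1. *The exact gap exponent.* The worst-case gap of the lattice chain is $e^{-d\Phi(\kappa)}$ up to polynomial factors (Theorem 5). The lower bound is computable in advance and can be given to the annealer.
2. *The value of weak localization.* The promise leaves this exponent unchanged for $\kappa\le2/3$. As $\kappa\to\infty$, it replaces the slope $1/2$ of $\Phi$ by an explicit sharp constant, which equals $2/7$ when $\varepsilon_{\rm loc}=0$ (Theorem 7).
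3. *A computational phase transition.* The annealer has polynomial query cost for $\kappa\le1/2$. For every fixed $\kappa>1/2$, all samplers need $e^{\Omega(d)}$ queries, even under exact localization (Corollary 8 and Theorem 9).

**Roadmap.** Section 3 defines the chain. Section 4 gives the underlying inequality on the ball, and Section 5 transfers it to the lattice. Section 6 treats weak localization, and Section 7 treats query complexity. Proofs are in Appendices A–D.

## 2 Related Work

**Gaps without convexity.** For a fixed landscape, the low-temperature gap is governed by a barrier height (Holley et al., 1989). Curvature–diameter comparison gives the uniform exponent $\theta LR^2/2$ (Bakry and Qian, 2000; Milman, 2015). Daeijavad and Asoodeh (2026) obtain the corresponding exponent for projected Langevin Monte Carlo and prove its optimality with a one-dimensional example. These bounds are exponential in $d$ for every fixed $\kappa>0$. Bonnefont and Joulin (2023) use the geometry of the boundary to bound gaps of log-concave measures on convex bodies.

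**Spectral thresholds.** The closest analogue of our transition concerns quadratic spin systems. They mix rapidly when the spectrum of the interaction lies in a sufficiently short interval (Bauerschmidt and Bodineau, 2019; Eldan et al., 2022). For Ising models, this condition marks a computational threshold (Galanis et al., 2024). Those mixing proofs use the quadratic form of the interaction, whereas our potentials are arbitrary smooth functions.

**Query lower bounds.** Exponential lower bounds for classical non-log-concave sampling are known under a moment bound (He and Zhang, 2025) and on the torus (Olivucci et al., 2026). Both hide a well at an unknown location. We follow that principle, with a construction that loses no constant in smoothness and so reaches the critical point.

## 3 Problem Formulation and Assumptions

Throughout, $d\ge3$, $|\cdot|$ is the Euclidean norm, and $B$ is the closed unit ball. The letters $c,C$ denote positive absolute constants that may change between occurrences.

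**Assumption 1** (Smoothness)**.** *The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and $G_0\ge|\nabla f(0)|$ is given. We write $G_R:=G_0+LR$.*

**Assumption 2** (Weak localization)**.** *We have $\min_{|x|\le R}f(x)\le\inf_{\mathbb R^d}f+\varepsilon_{\rm loc}$. We write $a:=\min\{1,\sqrt{2\varepsilon_{\rm loc}/(LR^2)}\}$.*

### 3.1 The lattice chain

We use the chain of Anonymous (2027). Its state space is

$$\Omega_h:=\{x\in h\mathbb Z^d:x+[0,h)^d\subseteq RB\},$$

and its stationary law is $\pi^h\propto e^{-\theta f}$. Given a step size $\eta$, put $\sigma^2:=2\eta/\theta$. From $x$, the chain proposes $x+m(x)+\zeta$, where:

- $m(x)$ is $-\eta\widehat\nabla f(x)$ rounded to the nearest lattice point, and $|\widehat\nabla f-\nabla f|\le G_R$;
- $\zeta$ has law $\nu(z)\propto e^{-|z|^2/(2\sigma^2)}$ on $h\{-N,\dots,N\}^d$.

A Metropolis–Hastings filter is applied, and proposals outside $\Omega_h$ are rejected. We write $P$ for this kernel and $\delta_\theta$ for the spectral gap of $(I+P)/2$.

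**Parameters.** Put $\Gamma:=\theta RG_R$. We call the parameters *admissible* if

$$\frac h{G_R}\le\eta\le\min\Big\{\frac{\theta R^2}{2d},\frac1{\theta G_R^2}\Big\},\qquad \frac hR\le\min\Big\{\frac1{6\sqrt d\,\Gamma},\frac1{2d^{3/2}}\Big\}.\tag{2}$$

The step-size and grid conditions of Anonymous (2027) imply (2). Admissible parameters are *fine* if also

$$\sigma\le\frac{c_*R}{d(1+\Gamma)},\qquad hN\ge C_*\sigma\sqrt{\log d},\tag{3}$$

where $c_*,C_*$ are absolute constants fixed in Appendix B.1. Section 7 gives fine parameters of inverse-polynomial size for an entire annealing schedule.

### 3.2 Normalization

In Section 4 and in all proofs we rescale to $R=1$ and write

$$V:=\theta f,\qquad K:=\theta LR^2=\kappa d,\qquad \pi\propto e^{-V}\mathbf 1_B .$$

Then $V$ is $K$-smooth, $K\le\Gamma$, and $|\nabla V|\le\Gamma$ on $B$. Rounding to the nearest integer at most doubles an absolute value, so (2) gives

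$$|m(x)|\le2\sigma^2\Gamma,\qquad h\le\sigma^2\Gamma/2,\qquad \sigma^2\le2/\Gamma^2.\tag{4}$$

## 4 A Coarse Poincaré Inequality on the Ball

Applying Cheeger's inequality to the chain would double the exponent. We therefore work with variances, using a fixed-scale version of the pointwise gradients of Hajłasz (1996).

For $0<\rho\le1$, call bounded measurable functions $g:B\to\mathbb R$ and $q:B\to[0,\infty)$ a *$\rho$-pair* if

$$|g(x)-g(y)|^2\le q(x)+q(y)\qquad\text{whenever }|x-y|\le\rho .$$

For a finite measure $\mu$ on $B$, let $\mathsf C(\mu)$ be the least constant such that, for all $\rho$ and all $\rho$-pairs,

$$\inf_{z\in\mathbb R}\int(g-z)^2d\mu\le\frac{\mathsf C(\mu)}{\rho^2}\int q\,d\mu .$$

Markov kernels produce such pairs. For a kernel $M$, put $q_M(x):=\int(g(x)-g(z))^2M(x,dz)$. Integrating over the common part of two transition laws shows that

$$\|M(x,\cdot)-M(y,\cdot)\|_{\rm TV}\le1-c\quad\Longrightarrow\quad|g(x)-g(y)|^2\le\tfrac2c\big(q_M(x)+q_M(y)\big).\tag{5}$$

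**Lemma 1** (Log-concave measures)**.** *If $\mu$ has a log-concave density on $B$, then $\mathsf C(\mu)\le80$.*

**Theorem 2** (Smooth potentials)**.** *For every $K$-smooth $V$,*

$$\mathsf C(\pi)\le C\,d\,(d+K)^2e^{d\Phi(K/d)} .$$

The proof compares $\pi$ with the log-concave measure $e^{K(1-|x|^2)/2}\pi$. A direct comparison loses $e^{K/2}$ in the interior. To reduce this loss, we replace $g(x)$ by a median of $g$ over a sphere centered at $x$ in the hyperplane $x+x^\perp$. That sphere lies farther from the origin, where volume is larger. We take the median only over the hemisphere on which the linear part of $V$ does not increase.

Strictly below the threshold, the reflected Langevin diffusion has a gap of at least the same order as for the uniform law.

**Proposition 3** (Subcritical phase)**.** *If $\Delta:=d/2-1-K>0$, then every smooth $g$ satisfies*

$$\operatorname{Var}_\pi g\le\frac2d\,e^{d^2/\Delta^2}\int|\nabla g|^2d\pi .$$

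Neither result depends on $G_0$. The proofs are in Appendix A.

## 5 Spectral Gap of the Lattice Chain

The next lemma passes to the lattice with only a polynomial loss.

**Lemma 4** (Transfer to the grid)**.** *With fine parameters, $\delta_\theta\ge c\,(\sigma/R)^2/(d\,\mathsf C(\pi))$.*

**Theorem 5** (Exact gap exponent)**.**

1. *Under Assumption 1 and with fine parameters,*
$$\delta_\theta\ge\frac{c\,(\sigma/R)^2}{d^4(1+\kappa)^2}\,e^{-d\Phi(\kappa)} .$$
2. *For each $\kappa\ge1/2$, there is an $L$-smooth $f$ with $\nabla f(0)=0$ for which all admissible parameters give*
$$\delta_\theta\le C(\kappa d)^2e^{-d\Phi(\kappa)} .$$
*This $f$ satisfies Assumption 2 whenever $(1-a)(3+a)\kappa\le2$. In particular, it does so with $\varepsilon_{\rm loc}=0$ when $\kappa\le2/3$.*

Between its wells, the extremal objective has curvature $-L$ in one direction and $+L$ in all others. For $\kappa\le1$, its bottleneck lies at the boundary of the ball. For $\kappa>1$, the bottleneck moves into the interior, which explains the last case of (1). See Appendix B.

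## 6 The Effect of Weak Localization

Assumption 2 involves points that the chain never visits. It nevertheless restricts the barriers inside the ball, because a well that is steep at the boundary must continue downward outside. Define

$$H(a):=\max_{p\ge a}\Big[\frac{(2+a+p)^2}{16}-\frac{p^2}2\Big]=\begin{cases}(2+a)^2/14,&0\le a\le\frac13,\\[2pt] \frac12-\frac14(1-a)^2,&\frac13\le a\le1.\end{cases}\tag{6}$$

**Lemma 6** (Barrier height)**.** *Let Assumptions 1–2 hold with $\varepsilon_{\rm loc}\le LR^2/2$, and let $x_*$ minimize $f$ on $RB$. For every $x\in RB$, the maximum of $f$ on the segment $[x,x_*]$ is at most $f(x)+H(a)LR^2$.*

**Theorem 7** (Low-temperature gap)**.** *Let $\kappa\ge1$ and $\varepsilon_{\rm loc}\le LR^2/2$. Under Assumptions 1–2 and with fine parameters,*

$$\delta_\theta\ge(\sigma/R)^2(C\kappa)^{-d}e^{-H(a)\kappa d}.$$

*Conversely, some objective satisfying these assumptions has $\delta_\theta\le(C\kappa)^de^{-H(a)\kappa d}$ for all admissible parameters.*

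The worst-case exponent per dimension is thus $H(a)\kappa+O(\log\kappa)$ as $\kappa\to\infty$. If $\varepsilon_{\rm loc}\ge LR^2/2$, Theorem 5 shows that it equals $\Phi(\kappa)$ at every temperature. Hence weak localization improves the exponent at some temperature if and only if $\varepsilon_{\rm loc}<LR^2/2$. The proofs are in Appendix C.

## 7 From Spectral Gaps to Query Complexity

We use Theorem 10 of Anonymous (2027) in the following form. For a target inverse temperature $\beta$, put $\Gamma_\beta:=\beta RG_R$. The annealer runs chains only at inverse temperatures in $[\beta/(2+2\Gamma_\beta),\beta]$. Given a common lower bound $\underline\delta$ on their gaps, it samples the discrete Gibbs law to any fixed total-variation accuracy with $\widetilde O((1+\Gamma_\beta)/\sqrt{\underline\delta})$ function and gradient queries. By their Lemma 4, a sufficiently small inverse-polynomial $h$ also gives a sample from $\pi_{\beta,R}$ to any fixed accuracy.

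**Parameter choices.** Enlarge $G_0$ if needed so that $\Gamma_\beta\ge1$. Every queried temperature then has $\Gamma\ge1/4$. Take

$$\sigma=\frac{c_*R}{d(1+\Gamma_\beta)},\qquad \eta=\frac{\theta\sigma^2}2,\qquad h\le\frac{\sigma^2}{8R},$$

with $N$ large enough for (3). The annealer's own cutoff is large enough once its implementation error is set below $d^{-C}$. These parameters are fine along the whole schedule. Since $\Phi$ is nondecreasing, Theorem 5 gives the following.

**Corollary 8** (Annealing cost)**.** *Under Assumption 1, with $\kappa=\beta LR^2/d$, the annealer samples $\pi_{\beta,R}$ to any fixed accuracy using*

$$\widetilde O\big(d^3(1+\kappa)(1+\Gamma_\beta)^2e^{d\Phi(\kappa)/2}\big)$$

*queries. This is polynomial in $d$ and $\Gamma_\beta$ whenever $\beta\le d/(2LR^2)$.*

No algorithm has a larger threshold.

**Theorem 9** (Hardness beyond the critical point)**.** *Let $0<\epsilon\le1/3$, $d\epsilon^3\ge C$, and $\beta\ge(1+\epsilon)d/(2LR^2)$. Suppose a classical or quantum algorithm samples within total-variation distance $1/3$ of $\pi_{\beta,R}$ for every $f$ satisfying Assumptions 1–2 with $G_0=\varepsilon_{\rm loc}=0$. Then it makes at least $\exp(c\,\epsilon^3d)$ function and gradient queries in the worst case, even if it may query anywhere in $\mathbb R^d$.*

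The hard instances, constructed in Appendix D, also satisfy $\langle\nabla f(x),x\rangle\ge\frac L2(|x|^2-R^2)$. So this dissipativity condition, which certifies the same radius $R$, has the same threshold.

**Limitations.** We have not optimized the polynomial factors, and the lattice lower bounds use the small steps in (3). Under weak localization with $(1-a)(3+a)\kappa>2$, we determine the exponent per dimension only up to $O(1+\log\kappa)$. Theorem 9 locates the threshold for query complexity but does not give its exact exponent beyond it.

## A Proofs for the Coarse Poincaré Inequality

For $\kappa\ge1/2$, define

$$v:=\frac1{2\kappa},\qquad w:=\min\{1,1/\kappa\},\qquad J(t):=\frac K2(1+w)-Kt-\frac d2\log\frac wt .$$

The function $J$ is concave and is maximized at $v\le w$. Substitution gives

$$\max_{t>0}J(t)=J(v)=d\Phi(\kappa).\tag{7}$$

### A.1 Log-concave measures

*Proof of Lemma 1.* We use the isoperimetric theorem of Dyer and Frieze (1991) and Lovász and Simonovits (1993). For a log-concave $\mu$ on a convex body of diameter $2$, every measurable partition $S_1,S_2,S_3$ satisfies

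$$\mu(S_3)\ge\operatorname{dist}(S_1,S_2)\min\{\mu(S_1),\mu(S_2)\}.$$

Let $(g,q)$ be a $\rho$-pair, put $b=\sqrt q$, and assume that $0$ is a median of $g$. For each $t$, the sets $\{g-b>t\}$ and $\{g+b<t\}$ are at distance at least $\rho$. Hence

$$\min\{\mu(g>t),\mu(g\le t)\}\le(1+1/\rho)\,\mu(|g-t|\le b).$$

Multiplying by $2|t|$ and integrating over $\mathbb R$ gives $\int g^2d\mu\le\frac8\rho\int b(|g|+b)\,d\mu$. Since $8b|g|/\rho\le g^2/2+32b^2/\rho^2$, the claim follows. □

### A.2 Smooth potentials

*Proof of Theorem 2.* Increasing $K$ if necessary, assume $K\ge d/2$. Fix a $\rho$-pair $(g,q)$.

*Step 1: enlarge the scale.* We use the proximal sampler of Lee et al. (2021). Let $Y=X+Z/\sqrt K$, where $X\sim\pi$ and $Z$ is an independent standard Gaussian. The conditional law of $X$ given $Y=y$ is

$$\pi_y(dx)\propto e^{-V(x)-K|x-y|^2/2}\mathbf 1_B(x)\,dx,$$

which is log-concave. Let $M(x,\cdot):=\mathbb E\,\pi_{x+Z/\sqrt K}$. By Lemma 1,

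$$\int q_M\,d\pi=2\,\mathbb E\operatorname{Var}_{\pi_Y}g\le160\rho^{-2}\int q\,d\pi .\tag{8}$$

Two Gaussians with covariance $I/K$ whose means are within $15/\sqrt K$ overlap by an absolute constant. Thus (5) gives

$$|g(x)-g(y)|^2\le C\big(q_M(x)+q_M(y)\big)\qquad\text{if }|x-y|\le15/\sqrt K.\tag{9}$$

*Step 2: spread sideways.* For $t\in[0,1]$ and $0\le j\le d$, define

$$u(t):=\min\{t,(w-t)_+\},\qquad T_j(t):=t+\frac jd\,u(t),\qquad \gamma_j(t):=\frac12\int_t^{T_j(t)}\Big(\frac ds-K\Big)ds .$$

If $T_j(t)>t$, then $T_j(t)\le w\le d/K$. Hence $\gamma_j\ge0$. For $j\le d-1$, the map $T_j$ is a bijection of $[0,1]$ with slope at least $1/d$, and $T_j(t)\le2t$.

For $x\in B\setminus\{0\}$, let $\xi$ be uniform on the unit sphere of $x^\perp$ and put

$$r_j(x):=\sqrt{(j/d)\,u(|x|^2)},\qquad X_j(x):=x+r_j(x)\,\xi .$$

Then $|X_j(x)|^2=T_j(|x|^2)$ and $r_j(x)\le\min\{|x|,\sqrt{d/(2K)}\}$.

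The event $E_x:=\{\langle\nabla V(x),\xi\rangle\le0\}$ has probability at least $1/2$. Conditionally on $E_x$, let $g_j(x)$ be the lowest median of $g(X_j(x))$, and let $q_j(x)$ be the mean of $q_M(X_j(x))$. In particular, $g_0=g$. We claim that

$$\int q_j(x)\,e^{\gamma_j(|x|^2)}\,d\pi\le4d\int q_M\,d\pi,\qquad 0\le j\le d-1.\tag{10}$$

If $x$ is uniform on a sphere centered at the origin, then so is $X_j(x)$. Write $t=|x|^2$. For $\phi\ge0$, polar coordinates give

$$\int_B\phi=\int_B\Big(\frac{T_j(t)}t\Big)^{d/2-1}T_j'(t)\,\mathbb E\phi(X_j(x))\,dx\ge\frac1{2d}\int_B\Big(\frac{T_j(t)}t\Big)^{d/2}\mathbb E\phi(X_j(x))\,dx .$$

On $E_x$, smoothness gives $V(X_j(x))\le V(x)+\frac K2(T_j(t)-t)$. Taking $\phi=q_Me^{-V}$ proves (10).

*Step 3: compare nearby medians.* Suppose that either $j=k$ and $|x-y|\le1/K$, or $x=y$ and $|j-k|=1$. We claim that

$$|g_j(x)-g_k(y)|^2\le C\big(q_j(x)+q_k(y)\big).\tag{11}$$

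By symmetry, assume $g_j(x)\ge g_k(y)$. Write $r=r_j(x)$ and $r'=r_k(y)$. In both cases, $|r-r'|^2\le|r^2-r'^2|\le2/K$. Let $O$ be a plane rotation taking $x/|x|$ to $y/|y|$. It maps $x^\perp$ to $y^\perp$ and satisfies $\|O-I\|\le2|x-y|/|x|$.

Consider two subsets of the unit sphere of $x^\perp$:

$$A_1:=\{\xi:\ g(x+r\xi)\ge g_j(x),\ \ q_M(x+r\xi)\le4q_j(x)\},$$
$$A_2:=\{\xi:\ g(y+r'O\xi)\le g_k(y),\ \ q_M(y+r'O\xi)\le4q_k(y)\}.$$

By Markov's inequality, each has measure at least $\frac12(\frac12-\frac14)=\frac18$. The sphere $S^{d-2}$ has spectral gap $d-2$. Its Poincaré inequality, applied to the distance from $A_1$, gives $\operatorname{dist}(A_1,A_2)\le8/\sqrt{d-2}$.

Since $d\ge3$, there are therefore $\xi\in A_1$ and $\xi'\in A_2$ with $r|\xi-\xi'|\le10/\sqrt K$. Using $r\le|x|$ and $K\ge3/2$,

$$|(x+r\xi)-(y+r'O\xi')|\le3|x-y|+|r-r'|+\frac{10}{\sqrt K}\le\frac{15}{\sqrt K}.$$

Applying (9) to these two points proves (11).

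*Step 4: compare with a log-concave measure.* Put $\bar g:=g_{d-1}$. Telescoping, and then using (11) and (10), gives

$$\int(g-\bar g)^2d\pi\le Cd\sum_{j<d}\int q_j\,d\pi\le Cd^3\int q_M\,d\pi .\tag{12}$$

By (11), $(\bar g,Cq_{d-1})$ is a $1/K$-pair once we set $\bar g(0)=0$ and take $q_{d-1}(0)$ large. The measure $e^{K(1-|x|^2)/2}\pi$ is log-concave and dominates $\pi$. Lemma 1 yields

$$\operatorname{Var}_\pi\bar g\le CK^2\int q_{d-1}(x)\,e^{K(1-|x|^2)/2}\,d\pi .\tag{13}$$

The quantity $\frac K2(1-t)-\gamma_d(t)$ equals $J(w/2)$ for $t\le w/2$. It equals $J(t)$ for $w/2\le t\le w$, and it is at most $J(w)$ for $t\ge w$. Also $\gamma_d-\gamma_{d-1}\le u(t)/(2t)\le1/2$. By (7),

$$\tfrac K2(1-t)\le d\Phi(\kappa)+\gamma_{d-1}(t)+\tfrac12 .$$

By (10), the right side of (13) is therefore at most $CdK^2e^{d\Phi(\kappa)}\int q_M\,d\pi$. Combining this with (12) and (8) completes the proof. □

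### A.3 The subcritical phase

*Proof of Proposition 3.* For $s\ge0$ and $y\in\mathbb R^d$, let $\mu\propto e^{\langle y,x\rangle-s|x|^2/2}\pi$. We first show that $\|\operatorname{Cov}\mu\|\le d/\Delta^2$. If $s\ge K+\Delta$, this follows because $\mu$ is $\Delta$-strongly log-concave.

Otherwise put $\lambda:=K+\Delta-s>0$. Under $\mu$, the density of $t=|x|^2$ is proportional to $t^{d/2-1}e^{-(s+K)t/2}A(t)$. Here $A(t)$ is the mean, over the sphere of radius $\sqrt t$, of the convex function $e^{K|x|^2/2-V(x)+\langle y,x\rangle}$. Thus $A$ is nondecreasing.

It follows that the density times $e^{-(\Delta+\lambda)t/2}$ is nondecreasing on $(0,1]$. So $1-t$ is stochastically dominated by an exponential variable of rate $(\Delta+\lambda)/2$. The measure $e^{\lambda(1-|x|^2)/2}\mu$ therefore has mass at most $(\Delta+\lambda)/\Delta\le d/\Delta$. It dominates $\mu$ and is $\Delta$-strongly log-concave, which proves the covariance bound.

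Now use Eldan's stochastic localization (see Chen and Eldan, 2022). This is a measure-valued martingale $(\mu_s)$ of the above form, with $\mu_0=\pi$ and

$$\frac{\mathrm d}{\mathrm ds}\mathbb E\operatorname{Var}_{\mu_s}g=-\mathbb E\,|\operatorname{Cov}_{\mu_s}(g,x)|^2 .$$

By Cauchy–Schwarz, the right side is at least $-(d/\Delta^2)\,\mathbb E\operatorname{Var}_{\mu_s}g$. Hence $\operatorname{Var}_\pi g\le e^{d^2/\Delta^2}\mathbb E\operatorname{Var}_{\mu_d}g$. The measure $\mu_d$ is $(d/2)$-strongly log-concave and has mean $\pi$. Averaging its Poincaré inequality finishes the proof. □

## B Proofs for the Lattice Chain

### B.1 Transfer to the grid

**A comparison map.** Let the parameters be admissible and put $s:=1-\sqrt d\,h$. For $y\in B$, let $\mathsf p(y)$ be the corner of the cell containing $y$ if that corner belongs to $\Omega_h$. Otherwise, let it be the corner of the cell containing $sy$, which always belongs to $\Omega_h$. Then

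$$|\mathsf p(y)-y|\le2\sqrt d\,h\le1/(3\Gamma).$$

Since $s^d\ge1/2$, each fiber of $\mathsf p$ has volume between $h^d$ and $3h^d$. On the fiber of $x$, the potential differs from $V(x)$ by at most $1/3$. Therefore

$$c\,\pi^h(x)\le\pi(\mathsf p^{-1}(x))\le C\,\pi^h(x),\qquad x\in\Omega_h.\tag{14}$$

**The noise.** Let $\nu_\infty$ be the untruncated discrete Gaussian on $h\mathbb Z^d$. By Poisson summation, a shifted Gaussian lattice sum is largest at zero shift. Completing the square gives the standard bound

$$\mathbb E_{\nu_\infty}e^{\langle y,\zeta\rangle}\le e^{\sigma^2|y|^2/2}.\tag{15}$$

*Proof of Lemma 4.* By (3) and (4), we have $h\le c_*\sigma/(2d)$ and $|m|\le2c_*\sigma/d$. For small $c_*$, Riemann approximation shows that each coordinate of $\zeta\sim\nu_\infty$ has variance at least $\sigma^2/2$.

Fix $x\in\Omega_h$ and let $\hat x=x/|x|$, with any unit vector chosen if $x=0$. Symmetry, (15), and the Paley–Zygmund inequality give $\Pr(\langle\hat x,\zeta\rangle\le-\sigma/2)\ge c_1$ for an absolute $c_1>0$. By (15), there is an absolute $C_1$ such that

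$$\langle\hat x,\zeta\rangle\le-\sigma/2,\qquad|\zeta|\le C_1\sigma\sqrt d,\qquad\|\zeta\|_\infty\le C_1\sigma\sqrt{\log d}$$

hold together with probability at least $c_1/2$. Set $C_*:=C_1+2$ and take $c_*$ small in terms of $C_1$.

For such a $\zeta$, put $z:=x+\zeta$. If $|x|\ge1/2$, then

$$|z|\le|x|+\langle\hat x,\zeta\rangle+|\zeta|^2\le1-\sigma/2+C_1^2c_*\sigma\le1-\sqrt d\,h .$$

If $|x|<1/2$, the bound $|z|\le1-\sqrt d\,h$ is immediate. Thus $z\in\Omega_h$.

For any $x'\in\Omega_h$ with $|x-x'|\le\sigma/\sqrt d$,

$$P(x',z)\ge\min\big\{\nu(z-x'-m(x')),\ e^{V(x')-V(z)}\nu(x'-z-m(z))\big\}.$$

The two arguments of $\nu$ are within $2\sigma/\sqrt d$ of $\zeta$ and $-\zeta$, respectively. They lie in the support of $\nu$, and each has mass at least $e^{-2C_1-1}\nu_\infty(\zeta)$. Also $|V(x')-V(z)|\le1$. Hence $P(x',z)\ge c\,\nu_\infty(\zeta)$. This applies to $x'=x$ as well, so $P(x,\cdot)$ and $P(x',\cdot)$ overlap by an absolute constant.

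Let $g:\Omega_h\to\mathbb R$. By (5), $(g\circ\mathsf p,\,Cq_P\circ\mathsf p)$ is a $\rho$-pair for $\rho=\sigma/(2\sqrt d)$. Equation (14) now gives

$$\operatorname{Var}_{\pi^h}g\le C\,\mathsf C(\pi)\frac d{\sigma^2}\sum_x\pi^h(x)q_P(x).$$

The sum is four times the Dirichlet form of the lazy chain. □

Part 1 of Theorem 5 follows from Lemma 4 and Theorem 2.

### B.2 The extremal objective

**Lemma 10** (Hyperplane bottleneck)**.** *Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$. Suppose $V(x)=K\psi(t)+U(y)$, where $\psi$ is $1$-smooth and $\psi'(b)=0$ for some $|b|\le1$. For all admissible parameters,*

$$\delta_\theta\le C\,\frac{e^{-K\psi(b)}\int_{|y|\le1}e^{-U(y)}dy}{\min_\pm\int_{B\cap\{\pm(t-b)\ge1/K\}}e^{-V(x)}dx}.$$

*Proof.* Let $S:=\{x\in\Omega_h:x_1<b\}$. By (4), $|m|\le4/K$ and $\sigma^2\le2/K^2$. Truncation only decreases the tails of $\zeta_1$, so (15) gives $\nu(\zeta_1\ge r)\le e^{1-Kr}$ for all $r$. The probability of leaving $S$ from $x$ is thus at most $Ce^{-K|x_1-b|}$.

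By (14), the stationary flow out of $S$ is at most $C\int e^{-K|t-b|}d\pi$. For $|t-b|\le2$, smoothness gives $\psi(t)+|t-b|\ge\psi(b)$. So the flow is at most $C$ times the stated numerator, divided by $\int_Be^{-V}$.

Again by (14), $\pi^h(S)\ge c\,\pi(t\le b-1/K)$ and $\pi^h(S^c)\ge c\,\pi(t\ge b+1/K)$. Testing the gap with $\mathbf 1_S$ proves the lemma. □

*Proof of Theorem 5, part 2.* Put $\tau:=\sqrt{1-v}$ and

$$\psi_\tau(t):=(|t|-\tau)_+^2-t^2/2,\qquad V(t,y):=K\psi_\tau(t)+K|y|^2/2 .$$

This potential is $K$-smooth and has $\nabla V(0)=0$. Its global minimizers are $(\pm2\tau,0)$, and $\min_BV-\inf V\le K(2\tau-1)_+^2/2$. So Assumption 2 holds if $2\tau\le1+a$, which is the stated condition on $\kappa$.

By (7), $d\Phi(\kappa)\le K\tau^2$. The claim is therefore trivial if $\tau<2/K$, and we assume otherwise. Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$. Then

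$$I:=\int_{|y|\le1}e^{-K|y|^2/2}dy\le d\,\omega_{d-1}\max_{0\le r\le1}r^{d-2}e^{-Kr^2/2}\le6K\omega_{d-1}w^{d/2}e^{-Kw/2}.$$

For the last inequality, the maximizer has $r^2\ge w/3$, the function $r^de^{-Kr^2/2}$ peaks on $[0,1]$ at $r^2=w$, and $d/w\le2K$.

The cylinder $W:=\{\tau-1/K\le t\le\tau,\ |y|^2\le v\}$ lies in $B\cap\{t\ge1/K\}$. By (7),

$$\int_We^{-V}\ge\frac{\omega_{d-1}v^{d/2}}{eK}\,e^{K(1-2v)/2}\ge\frac c{K^2}\,e^{d\Phi(\kappa)}I .\tag{16}$$

The same holds for its reflection. Lemma 10 with $b=0$ completes the proof. □

## C Proofs under Weak Localization

Put $F:=(V-\inf V)/K$. This function is nonnegative and $1$-smooth on $\mathbb R^d$, so $|\nabla F|^2\le2F$. Assumption 2 gives $F(x_*)\le a^2/2$.

*Proof of Lemma 6.* Parametrize the segment from $x_*$ to $x$ by arc length. Let $\psi:[0,\ell]\to\mathbb R$ be the restriction of $F$, so $\ell\le2$ and $\psi(0)\le\psi(\ell)$. Suppose that $A:=\max\psi-\psi(\ell)>H(a)$. The maximum is then attained at an interior point $s$, where $\psi'(s)=0$.

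For any $t$, put $r=|t-s|$ and $z=|\psi'(t)|\le r$. At distance $\lambda$ from $s$ toward $t$, we have $|\psi'|\le\min\{\lambda,z+r-\lambda\}$. Integration gives $\psi(s)-\psi(t)\le(r+z)^2/4-z^2/2$, or

$$r\ge\sqrt{4(\psi(s)-\psi(t))+2z^2}-z.\tag{17}$$

Let $p:=\max\{a,|\psi'(\ell)|\}$. Then $|\psi'(0)|\le a$ and $\psi(\ell)-\psi(0)\ge(p^2-a^2)/2$. Since $A>H(a)\ge a^2/2$, the right side of (17) at either endpoint is decreasing in $z\in[0,a]$. Hence

$$s\ge\sqrt{4A+2p^2}-a,\qquad\ell-s\ge\sqrt{4A+2p^2}-p .$$

Adding and using $\ell\le2$ gives $A\le(2+a+p)^2/16-p^2/2\le H(a)$, a contradiction. □

*Proof of Theorem 7. Lower bound.* We use a path argument in the manner of Holley et al. (1989). Let $x\sim\pi$, and let $y$ be independent and uniform on

$$B_*:=(1-1/\kappa)x_*+\kappa^{-1}B\subseteq B.$$

Put $z_t:=(1-t)x+ty$. We have $|y-x_*|\le2/\kappa$, and $|\nabla V|\le3K$ on $B$. Lemma 6 gives $V(z_t)\le V(x)+KH(a)+6d$.

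Change variables from $x$ to $z_t$ when $t\le1/2$, and from $y$ to $z_t$ when $t>1/2$. Either Jacobian costs at most $2^d$, and $\operatorname{vol}B/\operatorname{vol}B_*=\kappa^d$. Thus, for every $q\ge0$,

$$\mathbb E\,q(z_t)\le(2e^6\kappa)^de^{KH(a)}\int q\,d\pi .$$

For a $\rho$-pair $(g,q)$, divide the segment into $n=\lceil2/\rho\rceil$ equal pieces. Then

$$\operatorname{Var}_\pi g\le\mathbb E(g(x)-g(y))^2\le2n^2\sup_t\mathbb E\,q(z_t).$$

So $\mathsf C(\pi)\le18(2e^6\kappa)^de^{KH(a)}$, and Lemma 4 applies.

*Upper bound.* Let $p:=\max\{a,(2+a)/7\}$, the maximizer in (6). Put $\tau:=(2+a+p)/4$ and $b:=(p-a)/2$. Then $a\le p\le\tau\le1$ and $0\le b\le1/7$. Define

$$\psi(t):=\psi_\tau(t-b)+\tau^2,\qquad V(x):=K\psi(x_1).$$

The minimum of $\psi$ is $0$, attained at $-1-a$ and $1+p$. Moreover,

$$\psi(-1)=a^2/2,\qquad\psi(1)=p^2/2,\qquad\psi(b)=\tau^2=H(a)+p^2/2 .$$

In particular, Assumption 2 holds. Also $|\psi'|\le1$ on $[-1,1]$.

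Consider the two balls of radius $1/(8\kappa)$ internally tangent to $B$ at $(\pm1,0)$. They lie on opposite sides of the slab $|x_1-b|<1/K$, and $V\le Kp^2/2+d/4$ on both. Lemma 10 gives

$$\delta_\theta\le C\frac{\omega_{d-1}}{\omega_d}(8\kappa)^de^{d/4-KH(a)}\le(C\kappa)^de^{-KH(a)}.\qquad\square$$

## D Proof of the Query Lower Bound

*Proof of Theorem 9.* Decreasing the smoothness constant only shrinks the class, so assume $\kappa=(1+\epsilon)/2$. Put

$$\tau:=\sqrt{1-v}\le\tfrac12,\qquad\alpha:=\frac{\Phi(\kappa)}{4\kappa\tau}.$$

We have $\epsilon^2/6\le\Phi(\kappa)\le\kappa\tau^2$, and hence $\epsilon^{3/2}/14\le\alpha<1$.

*Step 1: the instances.* For a compact convex set $D\ni0$, define

$$V_D(x):=K\big(\operatorname{dist}(x,D)^2-|x|^2/2\big).$$

Its gradient is $K(x-2\operatorname{proj}_Dx)$, which vanishes at $0$. The reflection $2\operatorname{proj}_D-I$ is nonexpansive, so $V_D$ is $K$-smooth.

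Let $D_0:=\alpha\tau B$. For a unit vector $u$, let $D_u:=\operatorname{conv}(D_0\cup\{\tau u\})$. For fixed $z$, the function $|x-z|^2-|x|^2/2$ has minimum $-|z|^2$ at $x=2z$. Thus $V_{D_u}$ has a global minimizer at $2\tau u\in B$, and $\varepsilon_{\rm loc}=0$. Also,

$$\langle\nabla V_{D_u}(x),x\rangle\ge K(|x|^2-|x|)\ge\tfrac K2(|x|^2-1).$$

*Step 2: the direction is hidden outside a cone.* Let $C_u:=\{x:\langle x,u\rangle>\alpha|x|\}$. Take $x\notin C_u$ and put $z:=\operatorname{proj}_{D_0}x$. Either $z=x$, or $z=\alpha\tau x/|x|$ and $\langle x-z,\tau u-z\rangle\le0$. In both cases $z$ is also the projection of $x$ onto $D_u$. So $V_{D_u}$ and $V_{D_0}$ have the same value and gradient outside $C_u$.

For fixed $x$ and uniformly random $u$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives

$$\Pr_u(x\in C_u)\le p_0:=e^{-d\alpha^2/2}.\tag{18}$$

*Step 3: the mass lies in the cone.* Since $V_{D_0}(x)\ge K|x|^2/2-2K\alpha\tau$ on $B$,

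$$\int_{B\setminus C_u}e^{-V_{D_u}}\le2e^{d\Phi(\kappa)/2}I,$$

with $I$ as in Appendix B.2. Rotate so that $u$ is the first coordinate vector. Since $D_u\supseteq[0,\tau u]$, on the cylinder $W$ the potential $V_{D_u}$ is at most the potential of Appendix B.2. The hypothesis $d\epsilon^3\ge C$ ensures $\tau\ge2/K$. By (16), the Gibbs law of $V_{D_u}$ therefore gives $B\setminus C_u$ mass at most

$$O(d^2)\,e^{-d\epsilon^2/12}\le1/6 .$$

The last inequality uses $d\epsilon^2\ge C^{2/3}d^{1/3}$ with $C$ large. A correct sampler thus outputs a point of $C_u$ with probability at least $1/2$.

*Step 4: the hybrid argument.* We follow Bennett et al. (1997). Purify a $T$-query algorithm and run it on $V_{D_0}$. Let $b_i(u)$ be the norm of the part of its state that queries $C_u$ at step $i$. Let $b_0(u)^2$ be the probability that its output lies in $C_u$. By (18), $\mathbb E_u\,b_i(u)\le\sqrt{p_0}$ for every $i$.

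By Step 2, replacing the oracle with that of $V_{D_u}$ changes the final state by at most $2\sum_{i=1}^Tb_i(u)$ in norm. Step 3 then gives

$$2^{-1/2}\le\mathbb E_u\Big[b_0(u)+2\sum_{i=1}^Tb_i(u)\Big]\le(2T+1)\,e^{-d\alpha^2/4}.$$

Since $\alpha^2\ge\epsilon^3/196$ and $d\epsilon^3\ge C$, we conclude that $T\ge\exp(c\,\epsilon^3d)$. Classical algorithms are a special case. □
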